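# From Two Classes to Three: Smallest Training Sets for Universal Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Regularized Multi-view Joint Sparse Representation (RMJSR) gives conditions under which a training set represents every test sample by samples of its own class. This paper asks how small such a training set can be, given $K$ classes, $V$ views and subspaces of dimension $d$. *First*, two classes need exactly $d$ samples each, at any positive angles and for any number of views. *Second*, three classes can need exactly $d^V$ samples per class although each view alone needs only $d$. This is the largest possible gap, and it occurs for independent subspaces. *Third*, if the angles are bounded below by a constant, the worst-case number is $d^{\Theta(\log K)}$, uniformly in $V$, for $K\le\exp(d^{1/12})$. The same bounds hold for multi-view subspace classification.

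## 1 Introduction

Subspace classifiers express a test sample through training samples, and they succeed when only samples of the correct class are used. Existing guarantees ask that each class be well spread over its subspace. However, a sample that helps its own class is also a competitor for every other class. The size of the smallest successful training set therefore depends on how the classes are sampled relative to one another.

### 1.1 Single-view Training Sets

[Soltanolkotabi and Candès, 2012; You and Vidal, 2015] give geometric conditions for subspace-preserving recovery. [Robinson *et al.*, 2019; Kaba *et al.*, 2021] give exact conditions for basis pursuit. All of these test a training set that is already given. [You *et al.*, 2018] selects few exemplars, with a guarantee for independent subspaces under an equality constraint.

The least number of examples that makes a learner correct is its *teaching dimension* [Goldman and Kearns, 1995]. It was studied for nearest neighbors in [Salzberg *et al.*, 1995]. We know of no such study for regularized subspace-preserving recovery.

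### 1.2 Multi-view Training Sets

[Wang, 2024] characterizes recovery for the equality-constrained multi-view model, MJSR. [Wang *et al.*, 2025] studies the RMJSR model

$$\min_{C}\ \|C\|_{1,2}+\frac{\gamma}{2}\sum_{v=1}^V\|y^v-D^vC(:,v)\|^2, \tag{1}$$

where $\|C\|_{1,2}$ is the sum of the Euclidean norms of the rows. It proves a Universal Theoretical Guarantee (UTG), covering all test samples of all classes, under its Universal Multi-view Recovery Condition (UMRC). The views in (1) share their rows, so one training sample can serve all of them. One might therefore expect the hardest view to determine how many samples the UTG needs.

### 1.3 Paper Contributions

1. *Two classes against three.* This expectation is correct for two classes. For three classes, the product of the single-view requirements, which always suffices, can be necessary.
2. *Matching bounds at a fixed angle.* We construct training sets of size $d^{O(\log K)}$ for any number of views and prove that the exponent has the right order. Both bounds appear to be new even for one view.
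3. *Application to classification.* The bounds remain valid when only the predicted label must be correct.

## 2 Preliminaries

### 2.1 Notations

A multi-view vector is $u=(u^1,\dots,u^V)$, with $\|u\|^2=\sum_v\|u^v\|^2$. An *arrangement* $\mathcal S$ has, in each view $v$, subspaces $\mathcal S_1^v,\dots,\mathcal S_K^v$ of a common dimension $d_v\ge1$, where $K\ge2$. Its *dimension* is $\max_v d_v$, and $\mathcal S^v$ denotes view $v$ alone. We put $\mathcal S_k=\prod_v\mathcal S_k^v$ and write $P_k$ for the orthogonal projection onto $\mathcal S_k$.

The *coherence* is the largest cosine of a principal angle between two classes in any view. We assume that it is below one, since otherwise some test sample belongs to two classes.

A *sample* of class $k$ is an $x\in\mathcal S_k$ with $\|x^v\|=1$ in every view. A *training set* consists of nonempty finite lists $\mathcal X_1,\dots,\mathcal X_K$ of samples. Their $v$-th views form the columns of $D^v$. Define

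$$s(x,u)=\Big(\sum_v\langle x^v,u^v\rangle^2\Big)^{1/2},\qquad h_k(u)=\max_{x\in\mathcal X_k}s(x,u),\qquad h=\max_k h_k .$$

Each $h_k$ is a seminorm, and $h_k(u)=h_k(P_ku)$.

### 2.2 Universal Training Sets

The solutions of (1) are nonzero exactly when $\gamma h(y)>1$. We call such $\gamma$ *admissible*. A solution for $y\in\mathcal S_k$ is *subspace-preserving* if all its nonzero rows belong to class $k$.

**Definition 1 (Teaching Dimension).** A training set is *universal* if, for every $k$ and every nonzero $y\in\mathcal S_k$, admissible $\gamma$ exist and all solutions for all admissible $\gamma$ are subspace-preserving. The *teaching dimension* $\mathrm{TD}(\mathcal S)$ is the least value of $\max_k|\mathcal X_k|$ over universal training sets.

We address three questions.

**Q1.** Is $\mathrm{TD}(\mathcal S)$ determined by the hardest view?

**Q2.** How large can it be when the classes are separated by a fixed angle?

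**Q3.** Does correct classification need fewer samples?

## 3 Main Results

### 3.1 Necessary Concepts

**Lemma 1.**

(a) *A training set is universal if $h_l(u)<h_k(u)$ for all $l\ne k$ and all nonzero $u\in\mathcal S_k$.*

(b) *Every universal training set satisfies*

$$h_l(u)\le h_k(u)\quad\text{and}\quad h_k(u)>0\qquad\text{for all }k,l\text{ and }0\ne u\in\mathcal S_k. \tag{2}$$

(c) *If $h_l(u)>h_k(u)$ for some $u\in\mathcal S_k$, then for every sufficiently large $\gamma$ some $y\in\mathcal S_k$ with $\|y\|=1$ has no subspace-preserving solution.*

*Proof.* See Supplement A. □

Part (a) is Theorem 2 of [Wang *et al.*, 2025] applied to all test samples. For $V=1$, its hypothesis is the universal residual condition of [Robinson *et al.*, 2019].

Our lower bounds use only (2). It forces each class to span its subspace in every view. For $u\in\mathcal S_k$, it also gives

$$h_k(P_kP_lu)=h_k(P_lu)\le h_l(P_lu)=h_l(u)\le h_k(u). \tag{3}$$

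**Lemma 2.** $\displaystyle\max_v\mathrm{TD}(\mathcal S^v)\le\mathrm{TD}(\mathcal S)\le\prod_v\mathrm{TD}(\mathcal S^v)$.

*Proof.* See Supplement A. □

The next construction lets us prescribe the operators in (3).

**Definition 2 (Star Arrangement).** Let $A_2,\dots,A_K$ be symmetric $d\times d$ matrices with $0\preceq A_l\preceq\alpha^2I$, where $0<\alpha<1$. Split $\mathbb R^{dK}$ into $K$ blocks. Let $U_1$ have $I$ in block 1. For $l\ge2$, let $U_l$ have $A_l^{1/2}$ in block 1 and $(I-A_l)^{1/2}$ in block $l$. All other blocks are zero. The *star arrangement* consists of the column spaces of the $U_k$.

Each $U_k$ has orthonormal columns, and the subspaces are independent. For distinct $k,l\ge2$,

$$U_1^TU_l=A_l^{1/2},\qquad U_k^TU_l=A_k^{1/2}A_l^{1/2},$$

so the coherence is at most $\alpha$. Suppose that every view is a star arrangement, and let $A_l$ act view by view. Identifying $\mathcal S_1^v$ with $\mathbb R^d$, inequality (3) becomes

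$$h_1(A_lu)\le h_1(u). \tag{4}$$

### 3.2 Two Classes

**Theorem 1.** *Every arrangement with two classes and dimension $d$ has $\mathrm{TD}(\mathcal S)=d$.*

*Proof.* Spanning requires $d$ samples. By the singular value decomposition, each view has orthonormal bases $U_1^v,U_2^v$ with $(U_1^v)^TU_2^v$ diagonal. For $1\le i\le d$, let $x_{k,i}^v$ be column $\min(i,d_v)$ of $U_k^v$.

Let $\alpha<1$ be the coherence. For $u\in\mathcal S_k$ and $l\ne k$, we have $|\langle x_{l,i}^v,u^v\rangle|\le\alpha|\langle x_{k,i}^v,u^v\rangle|$ in every view. Hence $h_l(u)\le\alpha h_k(u)$, and Lemma 1(a) applies. □

**Remark 1.** The proof works for any $K$ if all cross-Gram matrices can be made diagonal simultaneously. The three subspaces in the experiment of [Wang *et al.*, 2025] have this special property.

### 3.3 Three Classes

In general, the answer to Q1 changes at three classes.

**Theorem 2.** *For all $d\ge2$ and $V\ge1$, there is an arrangement with three independent $d$-dimensional subspaces in each view such that*

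$$\mathrm{TD}(\mathcal S^v)=d\ \text{ for every }v,\qquad\text{and}\qquad\mathrm{TD}(\mathcal S)=d^V.$$

*Both equalities persist under sufficiently small perturbations of the subspaces.*

*Proof.* See Supplement B. □

**Remark 2.** On independent subspaces, MJSR succeeds with any $d$ spanning samples per class. Indeed, the contribution of each wrong class must be zero, so deleting its nonzero rows lowers the objective. Relaxing the equality constraint can therefore raise the required number of samples from $d$ to $d^V$. By Lemma 1(c), a large finite $\gamma$ does not remove this cost.

**Geometric Interpretation.** Projecting class 1 onto class 2 or 3 and back moves its vectors slightly. In our construction the two motions have no common proper invariant subspace, and each view moves much more slowly than the previous one. Repeated projections can thus turn view $v$ in $d$ independent directions while the later views barely move. By (3), the training set must follow these motions, so it branches $d$ times in every view.

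### 3.4 Separated Classes

The angles in Theorem 2 decrease geometrically across views. Our answer to Q2 shows that small angles are necessary for this growth. Let $\mathrm{TD}(K,d,V,\alpha)$ be the largest teaching dimension among arrangements with $K$ classes, $V$ views, dimension at most $d$ and coherence at most $\alpha$.

**Theorem 3.** *Let $0<\alpha<1$, $d\ge2$, $K\ge2$ and $V\ge1$.*

(a) *For an absolute constant $C_0$,*

$$\log\mathrm{TD}(K,d,V,\alpha)\le\frac{C_0}{1-\alpha}\,\log\frac{d}{1-\alpha}\,\log\frac{K}{1-\alpha}.$$

(b) *There is $c_\alpha>0$, depending only on $\alpha$, such that for $K\le\exp(d^{1/12})$,*

$$\log\mathrm{TD}(K,d,V,\alpha)\ge c_\alpha\log d\,\log K.$$

*In this range, $\mathrm{TD}(K,d,V,\alpha)=d^{\Theta_\alpha(\log K)}$ uniformly in $V$.*

*Proof.* See Supplements C and D. □

**Remark 3.** For fixed $K$ and $\alpha$, polynomially many samples in $d$ suffice for any number of views. No bound polynomial in both $d$ and $K$ exists, even for one view and coherence $0.01$. Some restriction on $K$ is necessary in (b), because for one view a fine net of each unit sphere is universal for every $K$.

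### 3.5 Discussion and Comparison with Other Works

**Comparison to [Wang *et al.*, 2025].** The UMRC requires $\mu_MR_M<1$ for each class, where $\mu_M$ is the multi-view incoherence and $R_M\ge1$ is the multi-view circumradius. Suppose that all principal cosines between two classes equal $\alpha$. Then $\mu_M\ge\alpha\sqrt V$, so no training set satisfies the UMRC once $V\ge\alpha^{-2}$.

Even for $V=1$, the UMRC requires the caps $\{u:\langle\pm x,u\rangle>\alpha\}$ to cover the unit sphere of the subspace. Each cap has measure at most $e^{-\alpha^2d/2}$, so exponentially many samples are needed. Theorem 3 avoids this cost by choosing the samples of different classes together.

**Comparison to multichannel sparse recovery.** [Eldar and Rauhut, 2010] shows that extra channels do not improve worst-case recovery. Theorem 2 shows that, for (1), each extra view can multiply the necessary training size by $d$, even when the samples are chosen optimally.

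**Comparison to invariant polytopes.** For one view, (4) says that $h_1$ is a common polyhedral Lyapunov function of the $A_l$. Building invariant polytopes from images under products is a known method [Guglielmi and Protasov, 2013], and it underlies Supplement C. Our construction must also keep every sample normalized and use coefficient bounds common to all views. [Ahmadi and Jungers, 2016] shows that the complexity of such functions is unbounded when no stability margin is prescribed. Theorem 3(b) gives a tight rate at a fixed margin.

## 4 Application to Multi-view Subspace Classification

The classifier RMSCla of [Wang *et al.*, 2025] solves (1) and returns a class minimizing

$$r_l=\sum_v\|y^v-D^v\delta_l(C(:,v))\|,$$

where $\delta_l$ keeps only the entries of class $l$. Call it *universally correct* if, for every $k$ and every nonzero $y\in\mathcal S_k$, admissible $\gamma$ exist and $k$ is the unique minimizer for all of them and all solutions.

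**Theorem 4.** *A universal training set makes RMSCla universally correct. Conversely, universal correctness implies (2). Hence Theorems 1–3 also hold for the smallest training set that makes RMSCla universally correct.*

*Proof.* See Supplement E. □

## 5 Conclusions

For two classes, additional views do not increase the number of samples needed for universal recovery. For three classes, each view can multiply it by $d$. At a fixed angle, the worst case is $d^{\Theta(\log K)}$ for any number of views, in the range of Theorem 3. We have not determined the sharp dependence on $\alpha$. In particular, we do not know whether $\mathrm{TD}(K,d,1,\alpha)$ stays bounded as $\alpha\to1$ for fixed $K$ and $d$.

## References

[Ahmadi and Jungers, 2016] A. A. Ahmadi and R. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*.

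[Eldar and Rauhut, 2010] Y. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inf. Theory*.

[Goldman and Kearns, 1995] S. Goldman and M. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.*

[Guglielmi and Protasov, 2013] N. Guglielmi and V. Protasov. Exact computation of joint spectral characteristics of linear operators. *Found. Comput. Math.*

[Impagliazzo *et al.*, 1989] R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*.

[Kaba *et al.*, 2021] M. Kaba, C. You, D. Robinson, E. Mallada and R. Vidal. A nullspace property for subspace-preserving recovery. *ICML*.

[Kashin, 1977] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*

[Robinson *et al.*, 2019] D. Robinson, R. Vidal and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis. arXiv:1912.13091.

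[Salzberg *et al.*, 1995] S. Salzberg, A. Delcher, D. Heath and S. Kasif. Best-case results for nearest-neighbor learning. *IEEE Trans. Pattern Anal. Mach. Intell.*

[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. *IJCAI*.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou and Y. Y. Tang. From individual to universal: Regularized multi-view joint representation for multi-view subspace-preserving recovery. *IJCAI*, 6325–6333.

[You and Vidal, 2015] C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. *ICML*.

[You *et al.*, 2018] C. You, C. Li, D. Robinson and R. Vidal. A scalable exemplar-based subspace clustering algorithm for class-imbalanced data. *ECCV*.

## Supplementary Material

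### A Proofs of Lemmas 1 and 2

The *dual point* of $C$ is given by $u^v=\gamma(y^v-D^vC(:,v))$. By the subgradient conditions, $C$ solves (1) if and only if there are $w_i\ge0$ such that, for every training sample $x_i$,

$$C(i,v)=w_i\langle x_i^v,u^v\rangle,\qquad s(x_i,u)\le1,\qquad s(x_i,u)=1\text{ if }w_i>0. \tag{5}$$

All solutions have the same dual point, namely the Euclidean projection of $\gamma y$ onto $\{h\le1\}$ [Wang *et al.*, 2025, Section 3.1].

**Lemma 1(a).** For nonzero $y\in\mathcal S_k$, the hypothesis gives $h(y)>0$. Solve (1) using class $k$ only. The dual point $u$ lies in $\mathcal S_k$ and has $h_k(u)\le1$, so $h_l(u)<1$ for $l\ne k$. This solution, padded with zero rows, satisfies (5). Every solution has the same $u$, so (5) forces its rows outside class $k$ to vanish.

**Lemma 1(b).** Suppose that $h_k(y)<h(y)$ for some $y\in\mathcal S_k$. As $\gamma$ decreases to $\gamma_0=1/h(y)$, the dual point $u$ tends to $\gamma_0y$. Thus $h_k(u)<1$ for some admissible $\gamma$. The solutions are then nonzero and vanish on class $k$, a contradiction. Hence $h_k(y)=h(y)$, which is positive for $y\ne0$ by definition.

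**Lemma 1(c).** After perturbing $u$ within $\mathcal S_k$ and rescaling, assume $h_k(u)=1<h_l(u)$. Choose $x\in\mathcal X_k$ with $s(x,u)=1$. For $\gamma>\|u\|$, choose $t>0$ so that

$$y^v=u^v/\gamma+t\langle x^v,u^v\rangle x^v$$

has $\|y\|=1$. By (5), the problem restricted to class $k$ has dual point $u$. A subspace-preserving solution of the full problem would also have dual point $u$, which contradicts $h_l(u)>1$. □

**Lemma 2.** If $y$ vanishes outside view $v$, then so does every solution, and (1) is the problem for view $v$ alone. This proves the lower bound.

For the upper bound, take a universal training set $(\mathcal X_k^v)_k$ in each view, with seminorms $h_k^v$. Put $\mathcal X_k=\prod_v\mathcal X_k^v$. Then $h_l(u)^2=\sum_vh_l^v(u^v)^2$, so (2) holds. As in Lemma 1(a), the dual point $u$ of any $y\in\mathcal S_k$ lies in $\mathcal S_k$.

Suppose that a solution has a nonzero entry outside class $k$ in column $v$. Then $u^v\ne0$, so $t=h_k^v(u^v)>0$. Every nonzero row $i$ satisfies

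$$1=s(x_i,u)^2\le\sum_{v'}h_k^{v'}(u^{v'})^2\le1.$$

The first inequality holds term by term, so $|\langle x_i^v,u^v\rangle|=t$.

Now add up the entries of column $v$ that belong to the same single-view sample. By (5), they do not cancel. The resulting vector satisfies (5) for view $v$ alone, with parameter $\gamma/t$ and dual point $u^v/t$. It is nonzero outside class $k$, contradicting universality in that view. □

### B Proof of Theorem 2

**Construction.** Let $B=\mathrm{diag}(1,\dots,d)$ and $B'=dI+J$, where $J$ is the all-ones matrix. The matrices $e^{-aB}$, for integers $0\le a<d$, span the diagonal matrices. Every entry of

$$e^{-B'}=e^{-d}\big(I+(e^{-d}-1)J/d\big)$$

is nonzero. Hence the matrices $G_{ab}=e^{-aB}e^{-B'}e^{-bB}$, for $0\le a,b<d$, span all $d\times d$ matrices. By compactness,

$$c=\min_{\|x\|=\|p\|=1}\ \max_{a,b}\ \langle x,G_{ab}p\rangle^2>0.$$

Choose $R>1$ and then an integer $m>R^2$ such that

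$$\frac{2}{R-1}<\sqrt{c/2},\qquad 4d^2\sum_{j\ge1}(R^2/m)^j\le c/2. \tag{6}$$

In view $v$, take the star arrangement with $A_2^v=\exp(-B/m^v)$ and $A_3^v=\exp(-B'/m^v)$. Here $m^v$ is a power of $m$.

**Upper bound.** In the operator norm induced by $\ell_\infty$, for $t>0$,

$$\|e^{-tB}\|=e^{-t},\qquad\|e^{-tB'}\|\le e^{-t(d+1)}e^{t\|J-I\|}=e^{-2t}.$$

So in each view every matrix $U_l^TU_k$ with $l\ne k$ has norm below one. Take the columns of the $U_k$ as samples. For $u=U_k\xi\ne0$,

$$h_l(u)=\|U_l^TU_k\xi\|_\infty<\|\xi\|_\infty=h_k(u).$$

Thus $\mathrm{TD}(\mathcal S^v)=d$, and Lemma 2 gives $\mathrm{TD}(\mathcal S)\le d^V$.

**Lower bound.** Consider any training set satisfying (4). For unit vectors, put

$$\sigma(x,x')=\sqrt{1-\langle x,x'\rangle^2}.$$

This is the spectral norm of $xx^T-x'x'^T$, so it satisfies the triangle inequality.

*Claim.* For every $x\in\mathcal X_1$, view $v$ and unit vector $p\in\mathbb R^d$, there is $z\in\mathcal X_1$ with

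$$\langle z^v,p\rangle^2\ge c/2,\qquad\sigma(z^{v+j},x^{v+j})\le R^{-j}\quad(1\le j\le V-v).$$

To prove the claim, choose $a,b$ with $\langle x^v,G_{ab}p\rangle^2\ge c$. Consider the multi-view operator

$$\mathcal G=(A_2)^{am^v}(A_3)^{m^v}(A_2)^{bm^v}.$$

In view $v$ it acts as $G_{ab}$. In view $v+j$ it is a product of three contractions, and its spectral distance from $I$ is at most $(ad+2d+bd)m^{-j}\le2d^2m^{-j}$.

Let $u$ vanish in the views before $v$, and put $u^v=p$ and $u^{v+j}=R^jx^{v+j}$. Choose $z\in\mathcal X_1$ attaining $h_1(u)$. By (4) and (6),

$$s(z,u)^2\ge h_1(\mathcal Gu)^2\ge s(x,\mathcal Gu)^2\ge c+\sum_{j=1}^{V-v}R^{2j}(1-4d^2m^{-j})\ge\frac c2+\sum_{j=1}^{V-v}R^{2j}.$$

Expanding the left side gives

$$\langle z^v,p\rangle^2-\sum_{j=1}^{V-v}R^{2j}\sigma(z^{v+j},x^{v+j})^2\ge c/2.$$

Since $\langle z^v,p\rangle^2\le1$, the claim follows.

Apply the claim $d$ times to the same $x$ and $v$. Each time, take $p$ orthogonal to the $v$-th views of the samples already obtained. This gives $d$ *children* of $x$ whose $v$-th views are pairwise at $\sigma$-distance at least $\sqrt{c/2}$.

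Start from any sample of class 1, and branch in this way at views $V,V-1,\dots,1$, in that order. The tree has $d^V$ leaves. Suppose that the paths to two leaves separate at view $v$. Along each path, the later branchings move view $v$ by at most $\sum_{j\ge1}R^{-j}=1/(R-1)$. By (6), the two leaves still differ in view $v$. Hence $|\mathcal X_1|\ge d^V$.

**Perturbations.** The strict bounds on $U_l^TU_k$ persist under small perturbations. If the lower bound did not persist, a sequence of arrangements converging to ours would have training sets satisfying (2) with fewer than $d^V$ samples per class. Along a subsequence, the sizes are constant and the samples converge. The limit satisfies $h_l\le h_k$ on each $\mathcal S_k$, and hence (4). This contradicts the lower bound. □

### C Proof of Theorem 3(a)

Put $\rho=\sqrt\alpha$, $\eta=1-\rho$ and $M=\lceil2/\eta\rceil$. Let $L\ge1$ be the least integer with $\rho^L\sqrt d\le\eta/2$. Then

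$$\rho(1+1/M)(1+\rho^L\sqrt d)\le(1-\eta)e^\eta<1. \tag{7}$$

We express each projected sample through new samples, which approach a short list of anchors. After $L$ steps the anchors replace them and the construction closes.

**Anchors.** For each class $k$, choose $d$ *base samples* whose $v$-th views include an orthonormal basis of $\mathcal S_k^v$, for every $v$. A *route* of length $t\le L$ is a sequence $\omega=(k_0,\dots,k_t)$ of classes with consecutive entries distinct.

Each route has an *anchor* $z_\omega$, which is a sample of its last class. For $t=0$, it is the first base sample. For an extended route $\omega k$, let $z_{\omega k}^v\in\mathcal S_k^v$ be a unit vector whose span contains $(P_kz_\omega)^v$.

**Nodes.** A *node* of depth $t$ is a pair $(x,\omega)$, where $\omega=(k_0,\dots,k_t)$ is a route and $x$ is a sample of class $k_t$ with

$$\mathrm{dist}(x^v,\mathbb Rz_\omega^v)\le\rho^t\quad\text{for all }v.$$

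For $t<L$ and $k\ne k_t$, we construct nodes $(x_j,\omega k)$, for $0\le j\le M$, such that

$$(P_kx)^v=\rho\sum_{j=0}^Mc_j^vx_j^v,\qquad0\le c_j^v\le1/M. \tag{8}$$

Fix $v$, and write $z=z_{\omega k}^v$ and $g=(P_kx)^v/\rho$. The projection from class $k_t$ to class $k$ has norm at most $\rho^2$. Therefore $\|g\|\le1$ and $\mathrm{dist}(g,\mathbb Rz)\le\rho^{t+1}$.

Write $g=az+b$ with $b\perp z$. The unit vectors $g_\pm=b\pm\sqrt{1-\|b\|^2}\,z$ lie in $\mathcal S_k^v$, within distance $\rho^{t+1}$ of $\mathbb Rz$. Moreover, $g=\lambda g_++(1-\lambda)g_-$ for some $\lambda\in[0,1]$.

Split both weights into pieces of size at most $1/M$. This takes $\lceil M\lambda\rceil+\lceil M(1-\lambda)\rceil\le M+1$ pieces. Assign the corresponding vectors $g_\pm$ to the $x_j^v$, adding a copy with weight zero if necessary. Doing this in every view proves (8).

**The training set.** The *roots* are the pairs $(x,(k))$ in which $x$ is a base sample of class $k$, or the anchor of a route of length $L$ ending in $k$. From every root, generate children as in (8) down to depth $L$. The training set consists of the samples of all nodes of depth less than $L$.

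Let $0\ne u\in\mathcal S_k$. The base samples give $\|u\|\le\sqrt d\,h_k(u)$. Every node $(x,\omega)$ of class $k$ satisfies

$$s(x,u)\le(1+\rho^L\sqrt d)\,h_k(u).$$

Below depth $L$, this holds because $x$ is a training sample. At depth $L$, the anchor $z_\omega$ is a training sample and $s(x,u)\le s(z_\omega,u)+\rho^L\|u\|$.

Now let $x$ be a training sample of another class, with children $x_j$ in class $k$. By (8), Minkowski's inequality and (7),

$$s(x,u)\le\frac\rho M\sum_{j=0}^Ms(x_j,u)<h_k(u).$$

So the training set is universal by Lemma 1(a).

There are at most $K(d+K^L)$ roots, and each contributes at most $(K(M+1))^L$ samples. The stated bound follows from $L\le1+\eta^{-1}\log(2\sqrt d/\eta)$ and $\eta\ge(1-\alpha)/2$. □

### D Proof of Theorem 3(b)

It suffices to construct one view and repeat it, since (2) restricts to each view. Spanning gives $\mathrm{TD}(K,d,V,\alpha)\ge d$. For small $c_\alpha$, this settles all cases with bounded $K$, and hence all cases with bounded $d$. So assume that $K\ge36$ and that $d$ is sufficiently large in terms of $\alpha$.

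We produce many vectors on which $h_1$ is large, and show that one sample can account for only a few of them.

**Step 1: orthogonal generators.** For a symmetric orthogonal matrix $\Sigma$, include a class with $A=\alpha^2(I+\Sigma)/2$ in a star arrangement. Since $\Sigma=2\alpha^{-2}A-I$, inequality (4) gives $h_1(\Sigma u)\le3\alpha^{-2}h_1(u)$. Since $\Sigma^2=I$, we also get $h_1(\Sigma u)\ge(\alpha^2/3)h_1(u)$.

Every orthogonal matrix $O$ is a product of two symmetric orthogonal matrices, because each plane rotation in its normal form is a product of two reflections. Two classes therefore enforce

$$h_1(Ou)\ge\beta h_1(u),\qquad h_1(O^Tu)\ge\beta h_1(u),\qquad\beta=\alpha^4/9. \tag{9}$$

**Step 2: the arrangement.** Let $q=2^r$ be the largest power of two with $q^3\le d$, and let $\mathbb F$ be the field with $q$ elements. On $\mathbb R^{\mathbb F}$, define the permutation matrices

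$$T_ae_j=e_{j+a},\qquad\Lambda_be_j=e_{bj}\quad(b\ne0).$$

Identify $\mathbb F$ additively with $\mathbb F_2^r$, and let $H_{ij}=(-1)^{i\cdot j}/\sqrt q$ be the Hadamard matrix.

Take one copy of $\mathbb R^{\mathbb F}$ for each *key* $\kappa=(\tau,\tau')\in(\mathbb F\setminus\{0\})^2$. There are $Q=(q-1)^2$ keys, so the direct sum has dimension $n=qQ\le d$.

Put $m=\lfloor(K-5)/4\rfloor\ge\sqrt K$ and $\Delta=\lceil q^{1/4}\rceil$. Since $m\le\exp(d^{1/12})\le q^\Delta$, there are distinct polynomials $\phi_1,\dots,\phi_m\in\mathbb F[X]$ of degree less than $\Delta$. Define

$$G_i=\bigoplus_\kappa T_{\phi_i(\tau)}\Lambda_{\tau^\Delta},\qquad G_i'=\bigoplus_\kappa T_{\phi_i(\tau')}\Lambda_{(\tau')^\Delta},\qquad\widehat H=\bigoplus_\kappa H.$$

We also use Kashin's theorem [Kashin, 1977]: there is an absolute constant $c_0>0$ such that, for every $n$, some orthogonal $n\times n$ matrix $W$ satisfies

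$$\|x\|_1+\|Wx\|_1\ge2c_0\sqrt n\,\|x\|\quad\text{for all }x\in\mathbb R^n.$$

Apply Step 1 to the $2m+2$ matrices $G_i,G_i',\widehat H,W$. Including class 1, this uses $4m+5\le K$ classes. Give any remaining classes $A_l=0$. Fix a training set satisfying (2).

**Step 3: many vectors with large score.** Take $x\in\mathcal X_1$. If $\|x\|_1\ge c_0\sqrt n$, put $u=\mathrm{sign}(x)/\sqrt n$, where $\mathrm{sign}(0)=1$. Otherwise put $u=\mathrm{sign}(Wx)/\sqrt n$, so that $h_1(W^Tu)\ge c_0$. In both cases $h_1(u)\ge\beta c_0$, and every block of $u$ has norm $Q^{-1/2}$.

Let $L=\lfloor\log q/(40\log(1/\beta))\rfloor$. For a word $w=(i_1,\dots,i_L)\in\{1,\dots,m\}^L$, put

$$u_w=(G'_{i_1}\cdots G'_{i_L})^T\,\widehat H\,G_{i_1}\cdots G_{i_L}\,u.$$

By (9),

$$h_1(u_w)^2\ge c_0^2\beta^{4L+4}\ge c_0^2\beta^4q^{-1/10}. \tag{10}$$

Since $\Lambda_bT_a=T_{ba}\Lambda_b$, the block of $G_{i_1}\cdots G_{i_L}$ at $\kappa$ is $T_{\phi_w(\tau)}\Lambda_{\tau^{\Delta L}}$, where

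$$\phi_w=\sum_{t=1}^LX^{\Delta(t-1)}\phi_{i_t}.$$

The same formula with $\tau'$ holds for the primed product. Distinct words give distinct polynomials of degree less than $\Delta L$.

**Step 4: one sample accounts for few words.** For unit vectors $f,g\in\mathbb R^{\mathbb F}$,

$$\sum_{a,b\in\mathbb F}\langle T_bf,HT_ag\rangle^2=q. \tag{11}$$

Indeed, $HT_a=Z_aH$ with $Z_a=\mathrm{diag}((-1)^{a\cdot j})$. The matrices $T_b^TZ_a/\sqrt q$ form an orthonormal basis for the Frobenius inner product, so (11) is Parseval's identity for $f(Hg)^T$.

Fix $z\in\mathcal X_1$. Write the blocks of $z$ and $u$ as $\|z_\kappa\|\hat z_\kappa$ and $Q^{-1/2}\hat u_\kappa$, with unit vectors $\hat z_\kappa,\hat u_\kappa$. Put

$$F_\kappa(a,b)=\big\langle T_b\Lambda_{(\tau')^{\Delta L}}\hat z_\kappa,\ HT_a\Lambda_{\tau^{\Delta L}}\hat u_\kappa\big\rangle^2.$$

Then $0\le F_\kappa\le1$, so (11) gives $\sum_{a,b}F_\kappa(a,b)^2\le q$. By the Cauchy–Schwarz inequality,

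$$\langle z,u_w\rangle^2\le\frac1Q\sum_\kappa F_\kappa\big(\phi_w(\tau),\phi_w(\tau')\big).$$

We now use the collision argument behind the leftover hash lemma [Impagliazzo *et al.*, 1989]. Let $\mathcal W$ be any set of $q^2$ words. Let $\pi_\kappa$ be the distribution of $(\phi_w(\tau),\phi_w(\tau'))$ for uniform $w\in\mathcal W$. Two distinct words give the same pair for at most $(\Delta L)^2$ keys. Thus

$$\frac1Q\sum_\kappa\|\pi_\kappa\|_2^2\le\frac1{q^2}+\frac{(\Delta L)^2}{(q-1)^2}\le\frac{5(\Delta L)^2}{q^2}.$$

A second application of Cauchy–Schwarz gives

$$\frac1{q^2}\sum_{w\in\mathcal W}\langle z,u_w\rangle^2\le\frac{\sqrt q}{Q}\sum_\kappa\|\pi_\kappa\|_2\le\frac{3\Delta L}{\sqrt q}=O(q^{-1/4}\log q).$$

For large $q$, this is smaller than the bound in (10). Hence each sample attains $h_1(u_w)$ for fewer than $q^2$ words, and $|\mathcal X_1|\ge m^L/q^2$.

Since also $\mathrm{TD}(K,d,V,\alpha)\ge d\ge q^2$, we obtain

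$$\mathrm{TD}(K,d,V,\alpha)^2\ge m^L\ge K^{L/2}.$$

Finally, $q>d^{1/3}/2$, so $L\ge c'_\alpha\log d$ for some $c'_\alpha>0$. □

### E Proof of Theorem 4

Suppose that the training set is universal and $0\ne y\in\mathcal S_k$. Then $r_l=\sum_v\|y^v\|$ for $l\ne k$. Deleting a nonzero column of $C$ strictly lowers the penalty. By optimality, each such column has residual norm strictly below $\|y^v\|$. Since $C\ne0$, we get $r_k<r_l$.

Conversely, suppose that $h_k(y)<h(y)$ for some $y\in\mathcal S_k$. Let $\gamma$ decrease to $\gamma_0=1/h(y)$. As in Lemma 1(b), $u\to\gamma_0y$ and the rows of class $k$ eventually vanish. Then $r_k=\sum_v\|y^v\|$. By (5),

$$0<\sum_iw_i=\langle y-u/\gamma,\,u\rangle\longrightarrow0.$$

For each $\gamma$, choose a class $l$ whose total weight $\varepsilon=\sum_{x_i\in\mathcal X_l}w_i$ is positive. Its reconstruction in view $v$ is

$$g^v=\sum_{x_i\in\mathcal X_l}w_i\langle x_i^v,u^v\rangle x_i^v,\qquad\|g^v\|\le\varepsilon.$$

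In views with $y^v=0$, both $u^v$ and $g^v$ vanish. In the other views, $y^v=u^v/\gamma_0+o(1)$ gives

$$\|y^v-g^v\|=\|y^v\|-\frac{1}{\gamma_0\|y^v\|}\sum_{x_i\in\mathcal X_l}w_i\langle x_i^v,u^v\rangle^2+o(\varepsilon).$$

Sum over $v$, using $s(x_i,u)=1$ whenever $w_i>0$. For $\gamma$ close to $\gamma_0$,

$$r_l\le r_k-\frac{\varepsilon}{\gamma_0\|y\|}+o(\varepsilon)<r_k,$$

so $y$ is misclassified. Universal correctness therefore implies (2). All our upper bounds construct universal training sets, and all our lower bounds use only (2), which proves the last assertion. □
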